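# Approximating Skew Gauges by Polyhedral Gauges with Few Extreme Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex location problems can be solved approximately by replacing each unit ball $B$ with a polytope nested between $B$ and $\Delta B$. We ask how many extreme points this requires, in the worst case, when the gauge has skewness at most $\sigma$, i.e. $-B\subseteq\sigma B$.

In the plane the answer differs by less than two from the root $\nu>2$ of
$$\sqrt{\Delta}\,\cos(\pi/\nu)=\cosh(\ln\sigma/\nu),$$
and it equals $\nu$ whenever $\nu$ is an even integer. The upper bound comes from a two-sided Greedy algorithm, and the lower bound from polygons built on logarithmic spirals. The method also gives the sharp bound $2\sqrt{\pi^2+\ln^2\sigma}$ for the centro-affine length of a smooth, positively curved unit circle.

In dimension $d\ge3$, with $\Delta=1+\delta$ and $\delta\le 1$, the answer is $\sigma^{(d-2)/2}\delta^{-(d-1)/2}$ up to a factor $C^d$, where $C$ is an absolute constant.

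**Key words:** Continuous Location, Polyhedral Gauges, Skewness, Convex Separators, Greedy Algorithm, Centro-affine Length

## 1. Introduction

Distances in continuous location are often measured by a gauge
$$\gamma_B(x):=\inf\{t>0: x\in tB\},$$
where the unit ball $B\subset\mathbb R^d$ is compact and convex and has the origin in its interior. Unlike a norm, a gauge may charge differently for a trip and for the way back. The largest ratio between the two is its *skewness* [15],
$$\sigma(B):=\max_{x\ne0}\frac{\gamma_B(-x)}{\gamma_B(x)}=\min\{\sigma: -B\subseteq\sigma B\}.$$

Carrizosa, Hamacher, Klein and Nickel [6] solve a large class of nonconvex planar location problems to any given accuracy by replacing each unit ball with a *convex separator*, i.e. a polytope $P$ with $B\subseteq P\subseteq\Delta B$. The new problem has a finite dominating set (FDS) whose size is quadratic in the number of extreme points of the separators. Their Greedy algorithm minimizes this number up to one (see also [1] for nested polygons). They do not determine how large the minimum can be, nor which gauges make it large.

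The known uniform estimates grow like a power of the skewness. Let $\Delta=1+\delta$ with $\delta\le1$.

- The sandwich estimate in [6] concerns the Hausdorff distance. Converting it to a dilation about the origin brings in the ratio of the perimeter of $B$ to the distance from the origin to $bd(B)$. This ratio is at least $2\sigma(B)$ in every coordinate system, so the bound obtained is of order at least $\sqrt{\sigma/\delta}$.
- Barvinok [3], who calls $\sigma$ the symmetry coefficient, obtains roughly $(\sigma/\delta)^{d/2}$ extreme points in $\mathbb R^d$.
- Naszódi, Nazarov and Ryabogin [13] obtain $C^d\delta^{-(d-1)/2}$ when the origin is the centroid of $B$. Applied at the centroid with accuracy $\delta/(1+\sigma)$, their theorem gives $C^d(\sigma/\delta)^{(d-1)/2}$ in general. This is the best uniform bound known to us.

For a fixed smooth body and $\delta\to0$, asymptotic formulae go back to [8, 4].

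We determine the true dependence on $\sigma$. In the plane it is logarithmic, and we find the worst case with an additive error of less than two. Logarithms of the range are familiar from relative approximation of functions of one variable [11]; here they appear with exact constants. In dimension $d\ge3$ the dependence is $\sigma^{(d-2)/2}$, which saves a factor $\sqrt\sigma$ and cannot be improved.

Section 2 states the results. Section 3 proves an inequality for spiral polygons, which is used in Section 4 to analyze a variant of the Greedy algorithm. Section 5 constructs the hard gauges, and Section 6 treats higher dimensions. Consequences for location problems and for convex curves follow in Section 7. The last section lists open questions.

## 2. The separator problem – formulation and results

For $\Delta>1$ let $v(B,\Delta)$ be the least number of extreme points of a polytope $P$ with $B\subseteq P\subseteq\Delta B$. For $\sigma\ge1$ put
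$$V_d(\sigma,\Delta):=\sup\{v(B,\Delta): B\subset\mathbb R^d,\ \sigma(B)\le\sigma\}.$$
The function
$$\lambda_\sigma(t):=\frac{\cos(\pi/t)}{\cosh(\ln\sigma/t)},\qquad t>2,$$
increases strictly from $0$ to $1$. Hence there is exactly one $\nu=\nu(\sigma,\Delta)>2$ with
$$\lambda_\sigma(\nu)=\Delta^{-1/2},\tag{2.1}$$
and $\nu$ is nondecreasing in $\sigma$.

**THEOREM 1.** *For all $\sigma\ge1$ and $\Delta>1$,*
$$2\lfloor\nu/2\rfloor\ \le\ V_2(\sigma,\Delta)\ \le\ 2\lceil\nu/2\rceil .$$

Equation (2.1) can be written as $1/\Delta=(1-\sin^2\frac{\pi}{\nu})(1-\tanh^2\frac{\ln\sigma}{\nu})$. The right side is at least $1-(\pi^2+\ln^2\sigma)/\nu^2$, so
$$\nu\le\sqrt{\frac{\pi^2+\ln^2\sigma}{1-1/\Delta}}\,.\tag{2.2}$$
As $\Delta\to1$, both $\pi/\nu$ and $\ln\sigma/\nu$ tend to $0$. Thus $V_2(\sigma,\Delta)$ is asymptotic to the right side of (2.2), uniformly in $\sigma$. For fixed $\Delta$ and $\sigma\to\infty$ it is asymptotic to $\ln\sigma/\operatorname{arcosh}\sqrt\Delta$.

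**THEOREM 2.** *There is an absolute constant $C$ such that, for all $d\ge3$, $\sigma\ge1$ and $\delta>0$,*
$$C^{-d}\,W\le V_d(\sigma,1+\delta)\le C^d\,W,\qquad W:=\Big(1+\frac1\delta\Big)^{1/2}\Big(1+\frac\sigma\delta\Big)^{(d-2)/2}.$$

Throughout, $|\cdot|$ is the Euclidean norm and $B^\circ$ is the polar of $B$.

## 3. An inequality for spiral polygons

The planar upper bound rests on a statement about polygonal lines which make half a turn around the origin while growing by the factor $\sigma$.

**LEMMA 3.** *Let $m\ge3$, $\sigma\ge1$ and $\lambda>0$. Let $z_i$, $i\in\mathbb Z$, be nonzero vectors in $\mathbb R^2$ with $z_{i+m}=-\sigma z_i$, such that the polar angles of $z_0,\dots,z_m$ increase strictly from $0$ to $\pi$. Suppose that for each $i=0,\dots,m-1$ some linear functional $p_i$ satisfies*
$$p_i(z_i)=1,\qquad p_i(z_{i-1})\le\lambda,\qquad p_i(z_{i+1})\le\lambda.\tag{3.1}$$
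*Then $\lambda\ge\lambda_\sigma(m)$. If one of the inequalities in (3.1) is strict, then $\lambda>\lambda_\sigma(m)$.*

*Proof.* Put $w_i:=\det(z_i,z_{i+1})>0$ and $t_i:=\det(z_{i-1},z_{i+1})/(w_{i-1}w_i)$. The linear relation between three vectors of the plane reads
$$\frac{z_{i-1}}{w_{i-1}}+\frac{z_{i+1}}{w_i}=t_iz_i .\tag{3.2}$$
Applying $p_i$ gives
$$t_i\le\lambda\Big(\frac1{w_{i-1}}+\frac1{w_i}\Big).\tag{3.3}$$

For real sequences $f$ with $f_{i+m}=-\sigma f_i$ define
$$Q(f):=\sum_{i=0}^{m-1}\Big(t_if_i^2-\frac{2f_if_{i+1}}{w_i}\Big).$$
Since $w_{i+m}=\sigma^2w_i$ and $t_{i+m}=\sigma^{-2}t_i$, all terms are $m$-periodic in $i$, and indices may be shifted freely.

We first show that $Q\ge0$, by the usual ground state substitution. By (3.2), both coordinate sequences of $(z_i)$ lie in the kernel of the symmetric bilinear form of $Q$. Subtracting a multiple of the first one, we may assume $f_0=f_m=0$. The second one, $(y_i)$, vanishes at $0$ and $m$ and is positive in between. Eliminating $t_i$ by the second coordinate of (3.2), we get
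$$Q(f)=\sum_{i=1}^{m-2}\frac{y_iy_{i+1}}{w_i}\Big(\frac{f_{i+1}}{y_{i+1}}-\frac{f_i}{y_i}\Big)^2\ge0 .$$

Now let $(T_i)$ be any positive sequence with $T_{i+m}=\sigma^2T_i$. Add the values of $Q$ at the sequences $\sqrt{T_i}\cos(\pi i/m)$ and $\sqrt{T_i}\sin(\pi i/m)$, and use (3.3). This yields
$$0\le\sum_{i=0}^{m-1}\frac{\lambda(T_i+T_{i+1})-2\cos(\pi/m)\sqrt{T_iT_{i+1}}}{w_i},\tag{3.4}$$
with strict inequality if one of the inequalities in (3.1) is strict. For $\sigma=1$ the choice $T_i=1$ finishes the proof.

For $\sigma>1$ choose $T_i:=\sum_{j<i}w_j$. This is twice the area swept by the spiral on its way from the origin to $z_i$. The numbers $\kappa_i:=\frac12\ln(T_{i+1}/T_i)$ are positive, and their mean over a period is $\kappa:=\ln\sigma/m$. As $w_i=T_{i+1}-T_i$, inequality (3.4) becomes
$$\cos\frac\pi m\,\sum_{i=0}^{m-1}\frac1{\sinh\kappa_i}\le\lambda\sum_{i=0}^{m-1}\frac{\cosh\kappa_i}{\sinh\kappa_i}.$$
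By convexity, $\cosh\kappa_i\le\cosh\kappa+(\kappa_i-\kappa)\sinh\kappa_i$. The right side is therefore at most $\lambda\cosh\kappa\sum_i1/\sinh\kappa_i$. So $\cos(\pi/m)\le\lambda\cosh\kappa$, strictly so if (3.4) is strict. □

## 4. Finding small separators by a two-sided Greedy algorithm

Let $B\subset\mathbb R^2$ and $x\in bd(\Delta B)$. A *tangent step* from $x$, as in [6], follows one of the two supporting lines of $B$ through $x$. Write this line as $\{p=1\}$, with $p$ linear and $p\le1$ on $B$, and let $c$ be a point where it touches $B$. Since $c$ is interior to $\Delta B$, the line meets $bd(\Delta B)$ in exactly one further point $x'$.

The *cone of the step* is the cone spanned by $x$ and $x'$. Its angle is less than $\pi$, and for $x''\in bd(\Delta B)$,
$$p(x'')\ge1\iff x''\text{ lies in the cone of the step.}\tag{4.1}$$

Our algorithm differs from that of [6] in two respects. It starts on a line of greatest skewness, and it treats the two sides of this line separately.

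**ALGORITHM 1.** *(Input: $B\subset\mathbb R^2$, $\Delta>1$; Output: a convex separator $P$.)*

*Step 0:* Let $\sigma=\sigma(B)$ and choose $a\in bd(B)$ with $-\sigma a\in bd(B)$. Set $x_0=\Delta a$ and $x^*=-\sigma\Delta a$.

*Step 1:* From $x_0$, make counterclockwise tangent steps until the cone of the current step contains $x^*$. Replace the end point of this last step by $x^*$.

*Step 2:* Do the same clockwise.

*STOP:* $P$ is the convex hull of $x_0$ and the points obtained.

**THEOREM 4.** *Algorithm 1 returns a polygon $P$ with $B\subseteq P\subseteq\Delta B$. The number of tangent steps, and hence the number of extreme points of $P$, is at most $2\lceil\nu/2\rceil$, where $\nu=\nu(\sigma(B),\Delta)$.*

*Proof.* Put $n=\lceil\nu/2\rceil\ge2$, $m=2n$ and $\lambda=\Delta^{-1/2}$. Then $\lambda=\lambda_\sigma(\nu)\le\lambda_\sigma(m)$. We may assume that $a$ has polar angle $0$.

Suppose Step 1 has not stopped after $n$ tangent steps. Let these lead to $x_1,\dots,x_n$ and touch $B$ at $c_0,\dots,c_{n-1}$. The polar angles of $x_0,c_0,x_1,\dots,c_{n-1},x_n$ increase strictly and stay below $\pi$. Define
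$$z_{2k}=\lambda x_k,\qquad z_{2k+1}=c_k\qquad(0\le k<n),$$
and extend the sequence by $z_{i+m}=-\sigma z_i$. In particular $z_m=\lambda x^*$. We verify (3.1).

Let $i$ be even, $0\le i<m$. Both neighbours of $z_i$ lie in $B$. For $z_{-1}=-c_{n-1}/\sigma$ this holds because $-B\subseteq\sigma B$. Since $\lambda z_i\in bd(B)$, there is a linear functional $q$ with $q\le1$ on $B$ and $q(\lambda z_i)=1$. Take $p_i=\lambda q$.

Let $i$ be odd, and take for $p_i$ the functional of the tangent step which touches $B$ at $z_i$. Its value at both neighbours of $z_i$ is $\lambda$, with one exception: by (4.1), $p_{m-1}(z_m)<\lambda$.

Lemma 3 now gives $\lambda>\lambda_\sigma(m)$, a contradiction. So Step 1 makes at most $n$ tangent steps. By reflection, so does Step 2.

Clearly $P\subseteq\Delta B$. The cones spanned by consecutive output points $x,x'$ cover the plane and have angles less than $\pi$, so $0\in P$. For each such pair, (4.1) provides a functional $p$ with $p\le1$ on $B$ and $p(x),p(x')\ge1$. Hence the part of $B$ in this cone lies in $\operatorname{conv}\{0,x,x'\}\subseteq P$. □

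As $\nu$ is nondecreasing in $\sigma$, this proves the upper bound in Theorem 1.

## 5. Gauges which need many extreme points

Fix $\sigma\ge1$ and an even integer $m\ge4$. Put $\lambda=\lambda_\sigma(m)$, $\tau=\sqrt{1-\lambda^2}$ and $g=\sigma^{1/m}$, and let
$$G=\begin{pmatrix}1&0\\0&g\end{pmatrix},\qquad R=\begin{pmatrix}\lambda&-\tau\\ \tau&\lambda\end{pmatrix},\qquad J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad A=GRG .$$
The matrix $A$ has determinant $g^2$ and trace $\lambda(1+g^2)=2g\cos(\pi/m)$. Its eigenvalues thus have modulus $g$ and arguments $\pm\pi/m$, and $A^m=-\sigma I$.

The points $z_i=(u_i,y_i):=A^i(1,0)$ lie on a linear image of a logarithmic spiral. We define the unit ball
$$B_{m,\sigma}:=\operatorname{conv}\{z_i,\ Jz_i:\ i\text{ odd},\ |i|<m\}.$$

**THEOREM 5.** *The ball $B=B_{m,\sigma}$ has skewness $\sigma$, and $v(B,\Delta)\ge m$ whenever $1<\Delta\le\lambda_\sigma(m)^{-2}$.*

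*Proof.* By the Cayley–Hamilton theorem,
$$z_i=\frac{g^2}{1+g^2}\,\frac{z_{i-1}}\lambda+\frac1{1+g^2}\,\frac{z_{i+1}}\lambda .\tag{5.1}$$
With $y_0=0$ and $y_1=g\tau$ this gives $y_i=\tau g^i\sin(\pi i/m)/\sin(\pi/m)$. So $y_i$ has the sign of $i$ for $|i|<m$. As $\det(z_i,z_{i+1})=\tau g^{2i+1}>0$, the polar angles of $z_0,\dots,z_m$ increase from $0$ to $\pi$.

The ball $B$ contains $z_1,z_3,-z_1/\sigma$ and $-z_3/\sigma$, so the origin is interior to it. For odd $i$, the point $-z_i/\sigma$ equals $z_{i-m}\in B$ if $0<i<m$, and $z_{i+m}/\sigma^2\in B$ if $-m<i<0$. Since $JB=B$, we obtain $\sigma(B)\le\sigma$.

Next we show that
$$\gamma_B(z_k)\ge1/\lambda\qquad\text{for even }k,\ 0\le k\le m.\tag{5.2}$$
The first rows of $A$ and $A^{-1}$ are $(\lambda,-g\tau)$ and $(\lambda,\tau/g)$. Hence $u_{\pm1}=\lambda$ and $u_{i+1}-u_{i-1}=-\tau(g+1/g)\,y_i$. Consequently,
$$u_i\le\lambda\qquad\text{for odd }i,\ |i|<m.\tag{5.3}$$
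Let $\ell_k(x)$ be the first coordinate of $A^{-k}x$. Then $\ell_k(z_k)=1$, so it suffices to prove $\ell_k\le\lambda$ on $B$.

From $A^{T}=JAJ$ we get $\ell_k(x)=\langle Jz_{-k},x\rangle$, and the second coordinate of $Jz_{-k}$ is nonnegative. So we need only check the generators of $B$ in the upper half-plane. These are $z_j$ and $Jz_{-j}$ with $j$ odd and $0<j<m$.

For the first kind, $\ell_k(z_j)=u_{j-k}\le\lambda$ by (5.3). For the second kind, $\ell_k(Jz_{-j})=\langle z_{-k},z_{-j}\rangle$. The vectors $z_0,z_{-1},\dots,z_{-m}$ have nonpositive second coordinates, $g\ge1$, and $R$ is a rotation with $RGz_{-r}=G^{-1}z_{1-r}$. Therefore, for $1\le r,s\le m$,
$$\langle z_{-r},z_{-s}\rangle\le\langle Gz_{-r},Gz_{-s}\rangle=\langle G^{-1}z_{1-r},G^{-1}z_{1-s}\rangle\le\langle z_{1-r},z_{1-s}\rangle .$$
Iterating, we find $\langle z_{-k},z_{-j}\rangle\le u_{-|k-j|}\le\lambda$. This proves (5.2).

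The points $\lambda z_0=\frac12(z_1+Jz_1)$ and $\lambda z_m=\frac12(z_{m-1}+Jz_{m-1})$ lie in $B$, and by (5.2) on its boundary. As $z_m=-\sigma z_0$, the skewness is exactly $\sigma$.

Finally, let $P$ be a polygon with $B\subseteq P\subseteq\lambda^{-2}B$. Consider the $m$ distinct points $z_k/\lambda$ and $Jz_k/\lambda$, with $k$ even and $0\le k\le m$. By (5.2), none of them is interior to $\lambda^{-2}B$, so $\gamma_P\ge1$ at each. By (5.1), the open segment between any two cyclically consecutive ones contains a point of $B$.

Partition the directions into the cones over the edges of $P$, each taken without its counterclockwise boundary ray. If $P$ has fewer than $m$ edges, one cone contains two of our points. It then contains two consecutive ones $x,x'$, named in counterclockwise order. Let $c\in B$ lie strictly between them.

The gauge $\gamma_P$ is linear on the cone and $\gamma_P(c)\le1$. This forces $\gamma_P(x)=\gamma_P(x')=1$, so $x$, $c$ and $x'$ lie on the edge. By the choice of the cones, the edge continues beyond $x'$. Thus $x'$ lies strictly between the interior point $c$ of $\lambda^{-2}B$ and another point of $\lambda^{-2}B$. Hence $x'$ is interior to $\lambda^{-2}B$, a contradiction. □

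If $\nu\ge4$, take $m=2\lfloor\nu/2\rfloor$. Then $\Delta=\lambda_\sigma(\nu)^{-2}\le\lambda_\sigma(m)^{-2}$, and Theorem 5 gives the lower bound in Theorem 1. For $\nu<4$ that bound is trivial. This completes the proof of Theorem 1.

For Algorithm 1 itself the worst case can be given exactly.

**COROLLARY 6.** *For all $\sigma\ge1$ and $\Delta>1$, the largest number of tangent steps of Algorithm 1, over planar balls of skewness at most $\sigma$ and admissible choices in Step 0, is $2\lceil\nu/2\rceil$.*

*Proof.* Write $\lceil\nu/2\rceil=n+1$. In view of Theorem 4, we need an instance where Steps 1 and 2 each take more than $n$ tangent steps. For $n=1$ every instance will do, since one step turns by less than $\pi$.

For $n\ge2$ take $m=2n<\nu$, $B=B_{m,\sigma}$ and $a=\lambda z_0$. Then $\Delta<\lambda^{-2}$. If Step 1 took at most $n$ steps, the cone of one of them would contain two consecutive vectors $z_k,z_{k+2}$ among $z_0,z_2,\dots,z_m$. By (4.1), the functional $p$ of this step satisfies $p\ge\gamma_B/\Delta$ on its cone. Then (5.1) and (5.2) give $p(z_{k+1})\ge\lambda^{-2}/\Delta>1$, although $z_{k+1}\in B$. Step 2 is the mirror image. □

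## 6. Separators in higher dimensions

We now prove Theorem 2. The upper bound adapts the idea of Dudley [7] and of Bronshtein and Ivanov [5], who take a net in the set of sums of a boundary point and a normal. We first rescale points and normals so that two of the $d$ coordinates drop out. The skewness then affects only the other $d-2$.

To keep the constant exponential in $d$ we use Milman's theorem ([12]; see [14, Chapter 7]):

> There is an absolute constant $C_0$ such that every convex body $K=-K$ in $\mathbb R^d$ has an invertible linear image for which both the body and its polar can be covered by $C_0^d$ Euclidean unit balls.

*Proof of the upper bound in Theorem 2.* Let $\sigma(B)\le\sigma$, and assume first that $\delta\le1$. Put $K=\operatorname{conv}(B\cup-B)$, so that $B\subseteq K$ and $B^\circ\subseteq\sigma K^\circ$. After a linear map, $K$ and $K^\circ$ are each covered by $H=C_0^d$ unit balls. Neither contains a segment longer than $2H$. By symmetry and polarity, both lie between the centered Euclidean balls of radii $1/H$ and $H$.

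Call $(x,p)\in B\times B^\circ$ a *contact pair* if $\langle p,x\rangle=1$. We assign to each contact pair a *type* $(r,s,e,e',\alpha,\beta)$ as follows.

1. The numbers $r,s$ are the integer powers of two with $r/2<\gamma_K(x)\le r$ and $s/2<\gamma_{K^\circ}(p)\le s$. They satisfy $r\le1$, $s<2\sigma$ and $rs\ge1$.

2. The vectors $e,e'$ are orthonormal, come from a fixed list of at most $3d^2$ pairs, and satisfy
$$|\langle x,e\rangle|\ge\frac{|x|}{2\sqrt d},\qquad|\langle p,e'\rangle|\ge\frac{|p|}{2\sqrt d}.$$
To find them, take a coordinate plane containing the axes of a coordinate of $x$ and a coordinate of $p$ of largest modulus. Rotate its standard basis by $0$, $\pi/3$ and $2\pi/3$. Each of the two conditions fails for at most one of these three bases.

3. The numbers $\alpha,\beta\in\{\pm2^j: j\in\mathbb Z\}$ are such that $t:=\alpha/\langle x,e\rangle$ and $h:=\beta/\langle p,e'\rangle$ lie in $(\frac12,1]$.

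Both $|\langle x,e\rangle|/r$ and $|\langle p,e'\rangle|/s$ lie between $1/(4H\sqrt d)$ and $H$. For given $r,s$ there are thus $O(d)$ choices for each of $\alpha,\beta$, and $O(d^4)$ types.

Fix a type, and let $\Pi$ be the orthogonal projection onto $\{e,e'\}^\perp$. For a contact pair of this type put
$$X=\frac{tx}r\in K,\qquad Y=\frac{hp}s\in K^\circ,\qquad Z=\Pi(X+Y),\qquad\zeta=t-h .$$
Mark the data of a second pair of the same type by a bar. Expanding the products gives
$$h\bar t\,(1-\langle p,\bar x\rangle)+\bar ht\,(1-\langle\bar p,x\rangle)=rs\,\langle Y-\bar Y,X-\bar X\rangle-(h-\bar h)(t-\bar t).\tag{6.1}$$
Both terms on the left are nonnegative, and $h\bar t\ge\frac14$. On the right, $X-\bar X$ is orthogonal to $e$ and $Y-\bar Y$ is orthogonal to $e'$. Hence
$$\langle Y-\bar Y,X-\bar X\rangle=\langle\Pi(Y-\bar Y),\Pi(X-\bar X)\rangle\le\tfrac14|Z-\bar Z|^2 .$$
Also $-(h-\bar h)(t-\bar t)\le\frac14(\zeta-\bar\zeta)^2$. So (6.1) implies
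$$1-\langle p,\bar x\rangle\le rs\,|Z-\bar Z|^2+(\zeta-\bar\zeta)^2.\tag{6.2}$$

The points $Z$ lie in a union of $H^2$ balls of radius $2$ in dimension $d-2$. By the usual volume estimate, this union can be divided into at most $H^2(17\sqrt{rs/\delta})^{d-2}$ sets of diameter at most $\frac12\sqrt{\delta/(rs)}$. The range of $\zeta$ can be divided into at most $3/\sqrt\delta$ intervals of length at most $\frac12\sqrt\delta$.

For every type and every occupied cell of this product partition, select one contact pair $(\bar x,\bar p)$. Since $d\ge3$, the geometric series over $r\le1$ and $s<2\sigma$ give
$$\sum_{r,s}(rs)^{(d-2)/2}\le12\,(2\sigma)^{(d-2)/2}.$$
So at most $C^d\sigma^{(d-2)/2}\delta^{-(d-1)/2}$ pairs are selected.

Every $p\in bd(B^\circ)$ belongs to a contact pair. By (6.2), some selected $\bar x$ has $\langle p,\bar x\rangle\ge1-\delta/2\ge1/(1+\delta)$. Thus the convex hull of the points $(1+\delta)\bar x$ contains $B$, and it lies in $(1+\delta)B$.

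Now let $\delta>1$ and $\Delta=1+\delta$. Put $\theta=\min\{1,\Delta/(2\sigma)\}$ and $B'=\operatorname{conv}(B\cup-\theta B)$. Then
$$B\subseteq B',\qquad 2B'\subseteq\Delta B,\qquad \sigma(B')\le1/\theta\le2(1+\sigma/\delta).$$
Hence $v(B,\Delta)\le v(B',2)$, and the case already treated applies to $B'$. □

*Proof of the lower bound in Theorem 2.* For large $\sigma$ the example is a slightly bulging cone with the origin close to its apex. Let $(b,\eta)=(1,6/\sigma)$ if $\sigma\ge6$, and $(b,\eta)=(0,1)$ otherwise. Put
$$\phi(\xi)=b\xi+\eta(1-\xi^2),\qquad D=\{(y,\xi)\in\mathbb R^{d-1}\times\mathbb R:\ |\xi|\le1,\ |y|\le\phi(\xi)\}.$$
In the first case $D$ lies between the centered balls of radii $\eta/3$ and $2$. In the second case $D=-D$. In both cases $\sigma(D)\le\sigma$, $\eta\le6/\sigma$, and $\phi\ge\frac12$ on $[\frac12,\frac23]$.

Let $\Xi$ be a largest $\sqrt{8\delta}$-separated subset of $[\frac12,\frac23]$. Let $\Omega$ be a maximal $\sqrt{32\eta\delta}$-separated subset of the unit sphere of $\mathbb R^{d-1}$. The projection of $\Omega$ to $\mathbb R^{d-2}$ is a $\sqrt{32\eta\delta}$-net of the unit ball there. Therefore
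$$\#\Xi\ge\max\Big\{1,\frac1{288\,\delta}\Big\}^{1/2},\qquad\#\Omega\ge\max\Big\{1,\frac\sigma{192\,\delta}\Big\}^{(d-2)/2},$$
and $\#\Xi\cdot\#\Omega\ge C^{-d}W$.

Consider the points
$$\big((\phi(\xi)+2\eta\delta)\,\omega,\ \xi\big),\qquad\xi\in\Xi,\ \omega\in\Omega .$$
With $\Delta=1+\delta$, they lie outside $\Delta D$, because $\Delta\phi(\xi/\Delta)=\phi(\xi)+\eta\delta(1+\xi^2/\Delta)$. However, the midpoint $(y,\xi)$ of any two of them lies in $D$.

*Case 1.* Their last coordinates $\xi_1,\xi_2$ differ. Then
$$|y|\le\tfrac12\big(\phi(\xi_1)+\phi(\xi_2)\big)+2\eta\delta=\phi(\xi)-\tfrac\eta4(\xi_1-\xi_2)^2+2\eta\delta\le\phi(\xi).$$

*Case 2.* Their last coordinates agree. Then
$$|y|\le(\phi(\xi)+2\eta\delta)\big(1-\tfrac18|\omega_1-\omega_2|^2\big)\le(\phi(\xi)+2\eta\delta)(1-4\eta\delta)\le\phi(\xi).$$

For any polytope between $D$ and $\Delta D$, each of these points violates a facet inequality, and no two violate the same one. Such a polytope thus has at least $C^{-d}W$ facets.

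Finally take $B=D^\circ$, which has the same skewness as $D$. If $B\subseteq P\subseteq\Delta B$, then $D\subseteq\Delta P^\circ\subseteq\Delta D$, and the facets of $P^\circ$ correspond to the extreme points of $P$. □

## 7. Two consequences

The location model of [6] is
$$\min_{x\in S}\ \Phi\big(x,\gamma_{B_1}(x-a_1),\dots,\gamma_{B_N}(x-a_N)\big).\tag{7.1}$$
Here $S\subset\mathbb R^2$ is a bounded polygonal region with $v(S)$ vertices and $\Phi$ is quasiconcave. Each $\Phi(x,\cdot)$ is componentwise nondecreasing and has Lipschitz constant $L$. Let $M$ be the maximum over $S$ of the Euclidean norm of the vector of the $N$ distances.

**COROLLARY 7.** *Suppose that all $B_k$ have skewness at most $\sigma$, and let $0<\varepsilon<LM$. With $1-1/\Delta=\varepsilon/(LM)$, Algorithm 1 produces separators with fewer than*
$$V:=2+\sqrt{(\pi^2+\ln^2\sigma)\,LM/\varepsilon}$$
*extreme points each. The associated FDS has $O(N^2V^2+NVv(S))$ points and contains an $\varepsilon$-optimal solution of (7.1).*

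*Proof.* The first statement follows from Theorem 4 and (2.2). Passing to the separators does not raise the objective, and by [6, Theorem 3] it lowers it by at most $L(1-1/\Delta)M=\varepsilon$. Now apply [6, Theorem 1 and (3.8)]. □

The second consequence is a continuous version of Theorem 1. Let $B\subset\mathbb R^2$ have a $C^2$ boundary with positive curvature $k$, and let $h$ be the distance from the origin to the tangent line. The *centro-affine length* of $bd(B)$ is
$$\Lambda(B):=\oint\sqrt{k/h}\;ds .$$
It is classical that $\Lambda(B)\le2\pi$ if the origin is the centroid of $B$ (see [10]). For an arbitrary origin, $\Lambda$ is unbounded. Sharp bounds for arcs that bend away from the origin are due to Hildebrand [9]. The form of the next bound was suggested by the reversed isoperimetric inequality of the de Sitter plane, which the proof does not use.

**COROLLARY 8.** *If $B\subset\mathbb R^2$ has a $C^2$ boundary of positive curvature and skewness $\sigma$, then*
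$$\Lambda(B)\le2\sqrt{\pi^2+\ln^2\sigma}.$$
*For every $\sigma\ge1$, equality holds for some such $B$.*

*Proof.* Choose $a$ as in Algorithm 1. Consider either of the two arcs of $bd(B)$ from $a$ to $-\sigma a$, and let $\Lambda'$ be its centro-affine length. Divide it into $m$ parts of equal centro-affine length by points $z_0,\dots,z_m$, and extend by $z_{i+m}=-\sigma z_i$.

For $0\le i\le m$ let $\{p_i=1\}$ be the tangent line at $z_i$. Taylor's formula gives
$$p_i(z_{i\pm1})=1-\frac{\Lambda'^2}{2m^2}+o(m^{-2}),$$
uniformly for indices in $[0,m]$. Since $-B\subseteq\sigma B$, the line $\{-p_0/\sigma=1\}$ supports $B$ at $z_m$. Hence $p_m=-p_0/\sigma$, and the formula also holds for $p_0(z_{-1})=p_m(z_{m-1})$.

After a rotation or reflection, Lemma 3 applies and yields
$$1-\frac{\Lambda'^2}{2m^2}+o(m^{-2})\ge\lambda_\sigma(m)=1-\frac{\pi^2+\ln^2\sigma}{2m^2}+O(m^{-4}).$$
Letting $m\to\infty$ and adding the two arcs proves the inequality.

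For equality put $b=\ln\sigma/\pi$, $\omega=\sqrt{1+b^2}$ and
$$z(t)=(u(t),y(t))=e^{bt}(\cos t-b\sin t,\ \omega\sin t),\qquad0\le t\le\pi .$$
Then $u'=-\omega y$ and $y'=\omega u+2by$. It follows that $\det(z',z'')=\omega^2\det(z,z')>0$, so the arc has positive curvature and centro-affine length $\pi\omega$. Moreover, $u$ is strictly decreasing and the tangents at both ends are vertical.

Together with its mirror image in the first axis, the arc therefore bounds a convex set $B$ with a $C^2$ boundary of positive curvature, and $\Lambda(B)=2\pi\omega$. Since $(|z|^2)'=4by^2\ge0$, the radius $|z|$ grows from $1$ to $\sigma$. Thus $\sigma(B)=\sigma$. □

## 8. Conclusion and future research topics

We have determined how the skewness of a gauge affects the size of its polyhedral approximations. In the plane the effect is logarithmic, and equation (2.1) gives the worst case with an error of less than two. This supplies the Greedy approach of [6] with an a priori bound that does not depend on the coordinate system. From dimension three on, the effect is polynomial with exponent $(d-2)/2$.

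Two questions remain open.

The first is the exact value of $V_2(\sigma,\Delta)$ when $\nu$ is not an even integer. The upper bound in Theorem 1 is not always attained by a minimum separator. For norms, $\nu=4$ corresponds to $\Delta=2$, whereas by a theorem of Asplund [2] a parallelogram separator exists already for $\Delta=3/2$.

The second concerns the dominating sets. Our lower bounds apply to the separators, not to the FDS. We do not know how far other constructions can improve on Corollary 7 for skew gauges.

## References

1. Aggarwal, A., Booth, H., O'Rourke, J., Suri, S. and Yap, C.K. (1989), Finding minimal convex nested polygons. *Information and Computation* 83: 98–110.
2. Asplund, E. (1960), Comparison between plane symmetric convex bodies and parallelograms. *Math. Scand.* 8: 171–180.
3. Barvinok, A. (2014), Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.* 2014(16): 4341–4356.
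4. Böröczky, K. (2000), Approximation of general smooth convex bodies. *Adv. Math.* 153: 325–341.
5. Bronshtein, E.M. and Ivanov, L.D. (1975), The approximation of convex sets by polyhedra. *Siberian Math. J.* 16: 852–853.
6. Carrizosa, E., Hamacher, H.W., Klein, R. and Nickel, S. (2000), Solving nonconvex planar location problems by finite dominating sets. *J. Global Optimization* 18: 195–210.
7. Dudley, R.M. (1974), Metric entropy of some classes of sets with differentiable boundaries. *J. Approximation Theory* 10: 227–236.
8. Gruber, P.M. (1993), Asymptotic estimates for best and stepwise approximation of convex bodies I. *Forum Math.* 5: 281–297.
9. Hildebrand, R. (2020), Optimal inequalities between distances in convex projective domains. arXiv:2005.05867.
10. Lutwak, E. (1996), The Brunn–Minkowski–Firey theory II: Affine and geominimal surface areas. *Adv. Math.* 118: 244–294.
11. Magnanti, T.L. and Stratila, D. (2004), Separable concave optimization approximately equals piecewise linear optimization. In *Integer Programming and Combinatorial Optimization*, LNCS 3064, 234–243. Springer.
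12. Milman, V.D. (1986), Inégalité de Brunn–Minkowski inverse et applications à la théorie locale des espaces normés. *C. R. Acad. Sci. Paris* 302: 25–28.
13. Naszódi, M., Nazarov, F. and Ryabogin, D. (2020), Fine approximation of convex bodies by polytopes. *Amer. J. Math.* 142: 809–820.
14. Pisier, G. (1989), *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.
15. Plastria, F. (1992), On destination optimality in asymmetric distance Fermat–Weber problems. *Annals of Operations Research* 40: 355–369.
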